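# Theoretical Limits of Population Estimation from Unlinked Lists with Unknown Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Johndrow, Lum and Dunson showed that noisy records often cannot be assigned to the entities that generated them, and asked which functionals of the linked data can still be estimated. We answer this question for continuous functionals of the capture table, when recording errors are additive and independent and their distributions are unknown. We require only that a fixed fraction of the errors be smaller than a given $\sigma$, which shrinks as a power of the population size. For features drawn independently from an unknown smooth density on a torus, a functional has a uniformly consistent estimator if and only if it is invariant under a certain thinning of the lists and involves overlaps only up to an explicit order. We give generators for these functionals and their minimax rates up to logarithms. With three lists there is at most one generator besides the list sizes, and for independent lists it is the population size.

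We then allow arbitrary features. For three independent lists with a common unknown error distribution, an estimator that links no records recovers the number $K$ of equally catchable entities. Its relative error is $\lambda/\sqrt K$ up to logarithms, where $\lambda$ bounds the number of entities within $\sigma$ of any point. In dimension $d$, when $\lambda\asymp K\sigma^d$ grows as a power of $K$, this rate is optimal up to logarithms, and two lists do not suffice.

## 1 Introduction

Multiple systems estimation infers the size of a population from the overlaps among several incomplete lists of its members. A prominent use is to count the people killed in an armed conflict, where each list is compiled by a different organization. The input is the capture table, which gives the number of individuals found on each combination of lists. This table is not observed. The records carry no identifiers, and names, dates and places are reported with errors of unknown distribution. The usual practice is to link the records first and tabulate afterwards.

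Johndrow, Lum and Dunson [9] showed that the first step can fail under ideal conditions. For equally spaced entities with known features and Gaussian errors, the proportion of records assigned correctly is of order $1/\lambda$ when $\lambda\ge1$ entities lie within one standard deviation. In their simulations, however, the estimated population size remained accurate while the estimated capture table deteriorated. They left open which functionals can be estimated when entity resolution fails.

Existing methods rely on information about the errors. Ding and Fienberg [4] correct the two-list estimator using linkage error rates estimated from additional data. Tancredi and Liseo [15] and Sadinle [14] propagate linkage uncertainty under Bayesian models. Račinskij, Smith and van der Heijden [13] fit the Fellegi–Sunter model [6] and obtain a population estimate without declaring any links. In spatial statistics, unmarked individuals or clusters can be counted if the error distribution has a parametric form [3] or a known shape factor [7]. The sharp detection thresholds for two unlinked samples in [8] assume a known joint distribution.

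Two other lines of work are closer in spirit. Ecological models of misidentification let a misread mark create a "ghost" that matches no other record [12], and the resulting bias can be removed by using only repeated captures [10]. In those models the correctly read records are linked without error. Bendory et al. [1] recover an unknown signal of bounded support, together with its rate of occurrence, from the first three autocorrelations of a measurement in which the occurrences cannot be located. We draw on both ideas, in a setting where reliable linkage is unavailable and the errors have no prescribed shape or support.

We assume that errors are additive and independent, and that a fixed fraction of them are smaller than $\sigma$. Our first result concerns features drawn independently from an unknown smooth density, with $\sigma$ a negative power of the population size. It characterizes the continuous functionals of the capture table that can be estimated uniformly over the error distributions (Theorem 1). There are exactly two obstructions. Errors can imitate a thinning of the overlaps, and overlaps among $r$ lists are hidden once $\lambda^{r-1}$ reaches the population size. Every functional that avoids both obstructions can be estimated, even if each list has its own error distribution.

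In particular, when the table is unrestricted, neither its cells nor the number of distinct recorded entities can be estimated consistently. With three lists, only one quantity beyond the list sizes can survive. If the lists are independent, that quantity is the size of the whole population, including the entities that were never recorded.

Our second result removes the model for the features, which matters when victims share surnames, dates and places. For three independent lists with a common unknown error distribution, we estimate the number $K$ of equally catchable entities with relative error $\lambda/\sqrt K$, up to logarithms (Theorem 2). Under multiplicative heterogeneity in capture, the same procedure estimates a lower bound for $K$. Thus $\lambda$ may grow almost as fast as $\sqrt K$, whereas the assignment accuracy in [9] vanishes as soon as $\lambda\to\infty$. Theorem 3 shows that in the worst case the third list is necessary and the exponent $1/2$ cannot be improved. Proofs are in the Appendix.

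## 2 Preliminaries

Features lie in the torus $\mathbb T=(\mathbb R/\mathbb Z)^d$. We write $|\cdot|$ for the maximum norm and for the distance it induces on $\mathbb T$. A *$\sigma$-cube* is a set $\{y:|y-z|\le\sigma\}$, and throughout $0<\sigma\le1/3$.

There are $T\ge2$ lists, with $d$ and $T$ fixed. Entity $k$ has feature $\mu_k$ and appears at most once on each list. If it appears on list $j$, its record is
$$
y_{kj}=\mu_k+\varepsilon_{kj},\qquad \varepsilon_{kj}\sim F_j. \tag{1}
$$
The errors are independent of each other and of the features and captures. We observe each list as an unordered collection of records. For a fixed $\eta\in(0,1)$ we assume only that
$$
F_j\in\mathcal F(\sigma,\eta)=\{F:\ F(|y|\le\sigma)\ge\eta\}. \tag{2}
$$
Errors may therefore be biased, discrete, multimodal, or dependent across coordinates. Their distributions may change with the population size.

Until Section 4 we use a random population. For each nonempty $S\subseteq\{1,\dots,T\}$, the number of entities appearing on exactly the lists in $S$ is Poisson with mean $n\theta_S$, independently over $S$. The features are independent draws from a density $g$. The *capture table* is $\theta\in\Theta=(0,\infty)^{2^T-1}$, which differs from the perfectly linked counts divided by $n$ by $O_P(n^{-1/2})$. It is equivalent to the vector of *overlaps*
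$$
m_S=\sum_{B\supseteq S}\theta_B .
$$
We abbreviate $m_{\{i,j\}}$ to $m_{ij}$, and similarly for other sets. Put
$$
\lambda=n\sigma^d,\qquad \delta_r=(\lambda^{r-1}/n)^{1/2}.
$$
The letters $c$ and $C$ denote positive constants that depend only on $d,T,\eta$ and the fixed parameter sets in each statement.

### 2.1 Two information theoretic bounds

For $t\in(0,1]^T$, define the *thinned table* $\theta^t$ by its overlaps,
$$
m^t_j=m_j,\qquad m^t_S=m_S\prod_{j\in S}t_j\quad(|S|\ge2).
$$
This is the table obtained if each record on list $j$ is detached from its entity with probability $1-t_j$ and counted as a new entity. In particular $\theta^t\in\Theta$.

Let $F^0$ be uniform on $\{|y|\le\sigma\}$. Let $P_{\theta,t}$ be the law of the data when $g$ is uniform and
$$
F_j=t_jF^0+(1-t_j)\,\mathrm{Uniform}(\mathbb T).
$$
These error distributions satisfy (2) if every $t_j\ge\eta$. Write $P_\theta$ when every $t_j=1$.

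**Lemma 1.** *For $\theta,\theta'$ in a compact subset of $\Theta$, the total variation distances satisfy*

*(a)* $\ \mathrm{TV}(P_\theta,P_{\theta'})\le C\sum_S|m_S-m'_S|/\delta_{|S|}$;

*(b)* $\ \mathrm{TV}(P_{\theta,t},P_{\theta^t})\le C\max_j(1-t_j)^{1/2}$.

These are the two obstructions described in the introduction. The main task is to show that the class (2) produces no others.

### 2.2 Counting six records in two ways

Suppose for the moment that the errors are discrete. Consider $2\times3$ arrays of records taken from the lists
$$
\begin{pmatrix}1&2&3\\2&3&1\end{pmatrix},
$$
and call an array *parallel* if its first row is a translate of its second.

An array may be formed by three entities, one for each column, or by two entities, one for each row. In both cases the features cancel from the condition of being parallel. In both cases, therefore, the array is parallel with probability
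$$
A=\Pr(\varepsilon_1-\varepsilon_2'=\varepsilon_2-\varepsilon_3'=\varepsilon_3-\varepsilon_1'),
$$
where $\varepsilon_j,\varepsilon'_j\sim F_j$ are independent. The expected numbers of parallel arrays of the two kinds are $n^3m_{12}m_{23}m_{13}A$ and $n^2m_{123}^2A$. Their ratio is
$$
n\,\frac{m_{12}m_{23}m_{13}}{m_{123}^2}, \tag{3}
$$
whatever the error distributions. For independent lists we have $nm_S=K\prod_{j\in S}p_j$, where $K$ is the expected population size and $p_j$ is the capture probability of list $j$. Then (3) equals $K$.

To use this identity we must extend it to general errors. We must also estimate both counts without knowing which records belong together.

### 2.3 Analysis of general error distributions

Write $e(z)=\exp(2\pi\sqrt{-1}\,z)$. Fix two smooth even functions $V,H:\mathbb R^d\to[0,1]$ as follows.

- $V$ is positive definite, $V(0)=1$, and $V$ is supported in $\{|\xi|\le1/(18d)\}$. A rescaled autocorrelation of a nonnegative bump function will do.
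- $H$ equals zero on $\{|\xi|\le1\}$ and one on $\{|\xi|\ge2\}$.

For $\nu\in\mathbb Z^d$, take $h(\nu)=H(\sigma\nu/b)$ with a small constant $b>0$ in the *filtered* case, and $h(\nu)=1$ in the *unfiltered* case. For $r\ge2$ let $\Omega_r=\{\omega\in(\mathbb Z^d)^r:\sum_i\omega_i=0\}$, and write $\omega_B=\sum_{i\in B}\omega_i$. Define
$$
w_r(\omega)=\prod_{i=1}^rV(\sigma\omega_i)\prod_{\emptyset\ne B\subsetneq\{1,\dots,r\}}h(\omega_B),
\qquad
\kappa_r(x)=\sigma^{d(r-1)}\sum_{\omega\in\Omega_r}w_r(\omega)\,e(\omega\cdot x).
$$
The kernel $\kappa_r$ is a real function on $\mathbb T^r$, unchanged by a common translation of its arguments. The filter will remove accidental coincidences between different entities. Avoiding frequencies with a vanishing partial sum is a classical device for estimating higher-order spectra [2].

For an ordered tuple $J=(j_1,\dots,j_r)$ of distinct lists, define the *shape function*
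$$
f_J(x)=\mathbb E\,\kappa_r(\varepsilon_{j_1}-x_1,\dots,\varepsilon_{j_r}-x_r).
$$
It describes the relative positions of the records of one entity. For translation-invariant functions of two arguments we write $f(z)=f(z,0)$.

For functions $f,f'$ on $\mathbb T^r$, and for $r\ge3$ functions $f^{(1)},\dots,f^{(r)}$ on $\mathbb T$, put
$$
\langle f,f'\rangle=\sigma^{-d(r-1)}\int_{\mathbb T^r}ff',
\qquad
[f^{(1)},\dots,f^{(r)}]=\sigma^{-d}\int_{\mathbb T^r}\!\int_{\mathbb T}\prod_{i=1}^rf^{(i)}(z+x_i)\,dz\,\rho_r(dx).
$$
Here $\rho_r$ is the signed measure with Fourier coefficients $\prod_{2\le|B|\le r-1}h(\omega_B)^2$. In the unfiltered case it is the point mass at zero. Finally, let $\mathcal S_\tau f=\mathrm{sign}(f)(|f|-\tau)_+$ denote soft thresholding [5].

**Lemma 2.** *Let $F_1,\dots,F_T\in\mathcal F(\sigma,\eta)$. The following hold in the unfiltered case. They also hold in the filtered case if $b=b(d,T,\eta)$ is small enough and $\sigma\le b$.*

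*(a) For distinct lists $i,j,k,l$, and for $J=(j_1,\dots,j_r)$ with $r\ge3$ and $J^+=(j_2,\dots,j_r,j_1)$,*
$$
\langle f_{ij},f_{kl}\rangle=\langle f_{ik},f_{jl}\rangle,
\qquad
[f_{j_1j_2},f_{j_2j_3},\dots,f_{j_rj_1}]=\langle f_J,f_{J^+}\rangle. \tag{4}
$$

*(b) Each quantity in (4) lies between $c$ and $C$.*

*(c) Suppose that for each argument $f$ of one of these forms we have a number $m\in[0,C]$ and a function $\hat f$ with $\|\hat f-mf\|_\infty\le\tau$. Then replacing every $mf$ by $\mathcal S_\tau\hat f$ changes the value of the form by at most $C\tau$.*

It is therefore enough to estimate the products $m_Jf_J$. Their two factors never have to be separated.

## 3 Estimable functionals when errors are unknown

Fix $\gamma\in(0,1]$ and let $\sigma=n^{-\gamma/d}$, so that $\lambda=n^{1-\gamma}$. Fix $\beta>d/(2\gamma)$ and $M\ge1$. Let $\mathcal G$ be the class of densities $g$ whose square root has Fourier coefficients satisfying
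$$
\sum_{\nu}(1+|\nu|)^{2\beta}\,\big|\widehat{\sqrt g}(\nu)\big|^2\le M .
$$
Call $\psi:\Theta\to\mathbb R$ *estimable* if, for every compact $\mathcal C\subset\Theta$, some sequence of estimators converges to $\psi(\theta)$ in probability, uniformly over $\theta\in\mathcal C$, $g\in\mathcal G$ and $F_j\in\mathcal F(\sigma,\eta)$. The estimators may use $n$, $\sigma$ and $\eta$.

The *basic invariants* of order one are the list sizes $m_j$. Those of order two and of order $r\ge3$ are, respectively,
$$
\frac{m_{ij}m_{kl}}{m_{ik}m_{jl}}\quad(i,j,k,l\text{ distinct}),
\qquad
\frac{m_{j_1j_2}m_{j_2j_3}\cdots m_{j_rj_1}}{m_{j_1\cdots j_r}^2}\quad(j_1<\dots<j_r). \tag{5}
$$
The first family has the form of the tetrad ratios of factor analysis, and the second extends (3).

**Theorem 1.** *Under these assumptions, let $r_*$ be the largest integer $r\le T$ with $(r-1)(1-\gamma)<1$. For a continuous $\psi:\Theta\to\mathbb R$ the following are equivalent.*

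*(i) $\psi$ is estimable.*

*(ii) $\psi(\theta)=\psi(\theta')$ whenever $m_j'=m_j$ for all $j$ and there are $t_1,\dots,t_T>0$ such that*
$$
m'_S=m_S\prod_{j\in S}t_j\qquad\text{for all } 2\le|S|\le r_* .
$$

*(iii) $\psi$ is a function of the basic invariants of order at most $r_*$.*

*Moreover, each basic invariant of order $r\le r_*$ can be estimated with error at most $C\delta_r(\log n)^{r+1}$, with probability tending to one uniformly over the same parameter sets. If $\mathcal C$ has nonempty interior and $n$ is large, then every estimator of it has error at least $c\delta_r$ with probability at least $1/4$, at some parameter value.*

The estimators are explicit. With the filtered kernels, let
$$
\hat f_J(x)=\frac1n\sum_{y_1\in\text{list }j_1}\cdots\sum_{y_r\in\text{list }j_r}\kappa_r(y_1-x_1,\dots,y_r-x_r),
\qquad
\tilde f_J=\mathcal S_{\tau_r}\hat f_J,
$$
where $\tau_r=\delta_r(\log n)^{r+1}$. The two families in (5) are estimated by
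$$
\frac{\langle\tilde f_{ij},\tilde f_{kl}\rangle}{\langle\tilde f_{ik},\tilde f_{jl}\rangle}
\qquad\text{and}\qquad
\frac{[\tilde f_{j_1j_2},\dots,\tilde f_{j_rj_1}]}{\langle\tilde f_J,\tilde f_{J^+}\rangle}. \tag{6}
$$
Here and below, an undefined ratio is set to zero.

Invariants of order $r\ge2$ become available when $\gamma>(r-2)/(r-1)$, so the thresholds are $0,\ 1/2,\ 2/3,\ 3/4,\dots$. No cell $\theta_S$ is estimable for any $\gamma$, and neither is the number of distinct recorded entities, $\sum_S\theta_S$, because thinning changes each of them.

For $T=2$, and for $T=3$ with $\gamma\le1/2$, only functions of the list sizes are estimable. For $T=3$ and $\gamma>1/2$, the estimable functionals are the functions of the list sizes and (3). This separation between the table and the population size parallels the one found by simulation in [9].

## 4 Population estimation when features are arbitrary

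Now let $\mu_1,\dots,\mu_K$ be fixed unknown points, with ties and clusters allowed. In this section $\lambda$ denotes any bound on the number of these points in a $\sigma$-cube.

There are three lists. Entity $k$ appears on list $j$ with probability $a_kp_j$, independently over $k$ and $j$. The unknown numbers $a_k\ge0$ have average one and may depend on the features in any way. The unknown $p_j$ are at least a constant $p_0>0$. Records follow (1), with a common unknown $F\in\mathcal F(\sigma,\eta)$ on the three lists. Define
$$
K_*=\frac{(\sum_ka_k^2)^3}{(\sum_ka_k^3)^2}.
$$
By Hölder's inequality $K_*\le K$, with equality when all entities are equally catchable.

### 4.1 Estimation procedure

A filter cannot remove coincidences among arbitrary features, so we cancel them using the list labels. Let $N_j$ be the size of list $j$ and let $\zeta=e(1/3)$. Give each record $y$ on list $j$ the weight $\alpha(y)=\zeta^j/N_j$. Since $1+\zeta+\zeta^2=0$, the records of any one entity have expected total weight close to zero in every region.

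With the unfiltered kernels, define
$$
\hat f_2(z)=-\frac{N_1}{3}\,\mathrm{Re}\sum\alpha(y)\overline{\alpha(y')}\,\kappa_2(y-z,\,y'),
$$
$$
\hat f_3(x)=\frac{N_1^2}{6}\,\mathrm{Re}\sum\alpha(y)\alpha(y')\alpha(y'')\,\kappa_3(y-x_1,\,y'-x_2,\,y''-x_3).
$$
The sums run over ordered pairs and triples of distinct records in the pooled lists, including records from the same list. The estimator is
$$
\hat K=N_1\,\sigma^d\,\frac{\int_{\mathbb T}(\mathcal S_\tau\hat f_2)^3}{\int_{\mathbb T^3}(\mathcal S_\tau\hat f_3)^2}.
$$
Its only tuning parameters are $\sigma$ and $\tau$.

**Theorem 2.** *In the model of this section there are constants $C_0$ and $\tau_0$, depending only on $d,\eta,p_0$, with the following property. If*
$$
C_0\,\frac{\lambda}{\sqrt K}\,\log^4(K/\sigma)\le\tau\le\tau_0,
$$
*then*
$$
\Pr\big(|\hat K/K_*-1|>C_0\tau\big)\le C_0/K .
$$

**Remark 1.** Gross errors need not be additive. Suppose each record of entity $k$ is independently replaced, with probability $1-t_k$, by a draw from a distribution $G_k$. Assume $t_k\ge p_0$, and that $G_k$ gives mass at most $\lambda/K$ to every $\sigma$-cube. For example, $G_k$ may be the empirical distribution of the features. Then Theorem 2 holds with $a_kt_k$ in place of $a_k$ in the definition of $K_*$.

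### 4.2 The limits of population estimation

**Theorem 3.** *Fix $T\ge2$ and $\gamma,\eta\in(0,1)$, let $\sigma=n^{-\gamma/d}$, and let $C_1=C_1(d)$ be large enough. Consider all models in which*

- *$n/2\le K\le2n$, and no $\sigma$-cube contains more than $C_1n^{1-\gamma}$ features;*
- *the $T$ lists are independent, every $a_k=1$, and every $p_j\in[1/4,3/4]$;*
- *the lists share an error distribution in $\mathcal F(\sigma,\eta)$.*

*Put $u_n=1$ if $T=2$, and $u_n=\min(1,n^{1/2-\gamma})$ if $T\ge3$. For all large $n$, every estimator $\check K$ satisfies*
$$
\Pr\big(|\check K/K-1|\ge c\,u_n\big)\ge1/5
$$
*in at least one of these models.*

In this class $\lambda/\sqrt K\asymp n^{1/2-\gamma}$. Theorems 2 and 3 therefore show that $K$ has a uniformly consistent estimator if and only if $T\ge3$ and $\gamma>1/2$. In that case the minimax relative error is $n^{1/2-\gamma}$, up to a factor $\log^4n$.

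Both requirements come from ignorance of the errors. The proof of Theorem 3 uses uniform random features. With such features and known error distributions, $\langle\tilde f_{12},f_{12}\rangle/\langle f_{12},f_{12}\rangle$ would estimate $m_{12}$ for every $\gamma>0$, and two independent lists would suffice.

## 5 Discussion

Under independent additive errors and smooth random features, Theorem 1 identifies all the continuous functionals of the capture table that can be recovered without linkage or an error model. They include the size of a population covered by three independent lists, provided the number of confusable entities grows as a power of that size smaller than $1/2$. For data collection, this means that a third list can take the place of knowledge about the errors.

The results have several limits. The dimension and the number of lists are fixed, and there are no duplicates within a list. The impossibility statements are worst-case statements over (2). Theorem 1 takes features to be independent of capture, while Theorem 2 needs a common error distribution. We have not treated arbitrary features together with list-specific errors. The logarithmic factors are not optimized, and we have not studied confidence intervals or performance at practical sample sizes.

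## A Appendix

### A.1 Proof of Lemma 1

**(a)** Let $D_S$ be the joint density of the records of an entity that appears on exactly the lists in $S$. Its marginal on $B\subseteq S$ is $D_B$. Since $D_S\le(2\sigma)^{-d(|S|-1)}$, we have $\int D_S^2\le\sigma^{-d(|S|-1)}$.

Write $Y$ for the data, and $Y+y_B$ for the data with a record $y_j$ added to each list $j\in B$. Let $\Phi$ be a function of the data with $|\Phi|\le1$. Differentiating the Poisson probabilities gives
$$
\frac{\partial\,\mathbb E\Phi(Y)}{\partial\theta_B}=n\int D_B(y)\{\mathbb E\Phi(Y+y_B)-\mathbb E\Phi(Y)\}\,dy .
$$
By Möbius inversion, $\theta_B=\sum_{S\supseteq B}(-1)^{|S\setminus B|}m_S$. Hence
$$
\frac{\partial\,\mathbb E\Phi(Y)}{\partial m_S}=n\int D_S(y)\sum_{B\subseteq S}(-1)^{|S\setminus B|}\,\mathbb E\Phi(Y+y_B)\,dy, \tag{7}
$$
where the sum includes $B=\emptyset$.

Let $\Pi_j$ be the records of the entities that appear only on list $j$. These are Poisson processes with intensities $n\theta_j\,dy$, independent of each other and of the remaining data. Put
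$$
Z=\int D_S(y)\prod_{j\in S}\{\Pi_j(dy_j)-n\theta_j\,dy_j\}.
$$
For a Poisson process $\Pi$ with intensity $\Lambda$, the Mecke formula [11, Theorem 4.1] states that
$$
\mathbb E\sum_{y\in\Pi}G(y,\Pi)=\int\mathbb E\,G(y,\Pi+y)\,\Lambda(dy).
$$
Expand the product in $Z$ and apply this formula to each $\Pi_j$. This shows that (7) equals $n\,\mathbb E\{\Phi(Y)Z\}/\prod_{j\in S}n\theta_j$.

The variance formula for a Poisson integral, applied to each $\Pi_j$ in turn, gives $\mathbb EZ^2=\prod_{j\in S}(n\theta_j)\int D_S^2$. By Cauchy–Schwarz, the absolute value of (7) is at most
$$
C\{n^{2-|S|}\sigma^{-d(|S|-1)}\}^{1/2}=C/\delta_{|S|}.
$$
Integrating along the segment from $\theta$ to $\theta'$ proves (a).

**(b)** Put $\Delta=\max_j(1-t_j)$. Under $P_{\theta,t}$, call a record intact if its error was drawn from $F^0$. For $|B|\ge2$, let $W_B$ count the entities whose intact records lie on exactly the lists in $B$. Let $W_j$ count the records on list $j$ that either are not intact or are the only intact record of their entity.

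The records counted by the $W_j$ are independent and uniform. So, given all these counts, the data have the same law as under $P_{\theta^t}$ given its cell counts. It suffices to compare the two laws of the counts.

In both models the $W_B$ with $|B|\ge2$ are independent Poisson variables with means $n\theta_B^t$. Couple them to be equal.

Under $P_{\theta,t}$ write $W_j=Z_j+R_j$, where $Z_j\sim\mathrm{Poisson}(n\theta_j)$ counts the entities that appear only on list $j$. The $Z_j$ are independent of each other, of the $R_j$, and of the $W_B$ with $|B|\ge2$. Each $R_j$ is Poisson with mean $n(\theta^t_j-\theta_j)\le Cn\Delta$. Under $P_{\theta^t}$ the corresponding count is $Z_j+R_j'$, where the $R'_j$ are independent Poisson variables with the same means as the $R_j$.

Since the Poisson distribution is unimodal, shifting $Z_j$ by one changes its law by $\max_i\Pr(Z_j=i)\le Cn^{-1/2}$ in total variation. Conditioning on everything except the $Z_j$, we bound the total variation distance by
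$$
Cn^{-1/2}\sum_j\mathbb E|R_j-R_j'|\le C\Delta^{1/2}.\qquad\square
$$

### A.2 Proof of Lemma 2

We first bound the kernels. After eliminating $\omega_r$, the weight $w_r$ is a fixed smooth compactly supported function of $(\sigma\omega_1,\dots,\sigma\omega_{r-1})$. By Poisson summation, $\kappa_r$ decays faster than any power of $1+\max_i|x_i-x_r|/\sigma$. In particular,
$$
|\kappa_r(x)|\le C\prod_{i<l}\chi(x_i-x_l),\qquad \chi(z)=(1+|z|/\sigma)^{-d-1}. \tag{8}
$$
Each $f_J$ is an average of translates of $\kappa_r$, so
$$
\|f_J\|_\infty\le C,\qquad \sigma^{-d(r-1)}\int|f_J|\le C. \tag{9}
$$

The function $1-H$ is smooth and compactly supported. By Poisson summation again, $h$ is the Fourier transform of a signed measure on $\mathbb T$ with total variation at most $C$. The function $h(\omega_B)$ is the transform of the image of this measure under the map that sends $z$ to the vector equal to $z$ on $B$ and zero elsewhere. The measure $\rho_r$ is a convolution of boundedly many such images. It therefore exists and has total variation at most $C$.

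**(a)** Let $\phi_j(\nu)=\mathbb E\,e(\nu\cdot\varepsilon_j)$. For tuples $J,J'$ of length $r$, Parseval's identity gives
$$
\langle f_J,f_{J'}\rangle=\sigma^{d(r-1)}\sum_{\omega\in\Omega_r}w_r(\omega)^2\prod_{i=1}^r\phi_{j_i}(\omega_i)\,\phi_{j'_i}(-\omega_i). \tag{10}
$$
For $J=(i,j)$, $J'=(k,l)$ and $\omega=(\nu,-\nu)$, the product is $\phi_i(\nu)\phi_j(-\nu)\phi_k(-\nu)\phi_l(\nu)$. This is symmetric in $j$ and $k$, which proves the first identity.

For the second, note that
$$
f_{ij}(z)=\sigma^d\sum_\nu V(\sigma\nu)^2h(\nu)^2\phi_i(\nu)\phi_j(-\nu)\,e(-\nu\cdot z).
$$
Substitute this into $[f_{j_1j_2},\dots,f_{j_rj_1}]$. Integration over $z$ restricts the frequencies to $\Omega_r$. Integration against $\rho_r$ supplies the remaining factors of $w_r^2$. The result is (10) with $J'=J^+$.

**(b)** The upper bound follows from (9). For the lower bound, begin with the unfiltered case. There (10) equals
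$$
\sigma^{-d}\int_{\mathbb T}\prod_{i=1}^r\mathbb E\,\kappa_2(\varepsilon_{j_i}-\varepsilon'_{j'_i}-z)\,dz,
\qquad
\kappa_2(z)=\sigma^d\sum_\nu V(\sigma\nu)^2\cos(2\pi\nu\cdot z),
$$
with independent errors. Since $V^2$ is positive definite, $\kappa_2\ge0$. For $|z|\le3\sigma$, every cosine with a nonzero coefficient is at least $1/2$, so $\kappa_2(z)\ge c$. By (2), each factor of the integrand is at least $c\eta^2$ when $|z|\le\sigma$. Thus (10) is at least a constant $c_0=c_0(d,T,\eta)>0$.

Filtering alters only those terms of (10) in which $|\omega_B|<2b/\sigma$ for some proper nonempty $B$. Fix such a $B$, and choose $i\in B$ and $l\notin B$. Then $\omega$ is determined by $\omega_B$ and the $r-2$ coordinates other than $\omega_i$ and $\omega_l$. So at most $C(1+b/\sigma)^d\sigma^{-d(r-2)}$ terms change, each by at most one in absolute value.

It follows that (10) changes by at most $C(\sigma+b)^d$, with $C$ independent of $b$. This is less than $c_0/2$ when $\sigma\le b$ and $b$ is small.

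**(c)** If $\|\hat f-mf\|_\infty\le\tau$, then $|\mathcal S_\tau\hat f|\le m|f|$ pointwise and $\|\mathcal S_\tau\hat f-mf\|_\infty\le2\tau$. Replace the arguments one at a time. In each difference, bound the changed factor by $2\tau$, integrate one other factor using (9), and bound any remaining factors by their suprema. The bound on $\rho_r$ completes the proof. $\square$

### A.3 A moment bound

Both upper bounds rest on the following estimate, which uses the diagram method for moments of $U$-statistics.

Let $X_1,\dots,X_K$ be independent entities. Each $X_k$ consists of its capture indicators and its potential records $y_{k1},\dots,y_{kT}$, which are defined whether or not they are observed. Suppose that $1\le\lambda\le K$ and
$$
\sum_k\Pr(y_{kj}\in Q)\le\lambda\quad\text{for every list $j$ and every $\sigma$-cube $Q$}. \tag{11}
$$
For bounded deterministic complex weights $\alpha_{ij}$, define
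$$
U(x)=\sum\ \prod_{i=1}^r\alpha_{ij_i}\ \kappa_r(y_{k_1j_1}-x_1,\dots,y_{k_rj_r}-x_r). \tag{12}
$$
The sum is over ordered $r$-tuples of distinct observed records $(k_i,j_i)$.

For a partition $\mathcal P$ of $\{1,\dots,r\}$, let $U_{\mathcal P}$ collect the terms in which $k_i=k_l$ exactly when $i$ and $l$ share a block. Then
$$
U_{\mathcal P}(x)=\sum_{(k_B)\text{ distinct}}\Phi_x(X_{k_B}:B\in\mathcal P)
$$
for a bounded function $\Phi_x$. Call a block $B$ *centered* if $\Phi_x$ has mean zero when any $X_k$ is placed in position $B$, for every $x$ and all fixed values of the other arguments.

**Lemma 3.** *Let $\mathcal P$ have $s$ blocks, of which $s_0$ are centered, and put $L=\log(K/\sigma)$. With probability at least $1-1/K$,*
$$
\|U_{\mathcal P}\|_\infty\le CL^r\times
\begin{cases}
K^{1/2}\lambda^{(2s-s_0-1)/2},& s_0\ge1,\\
K\lambda^{s-1},& s_0=0.
\end{cases}
$$
*If $s=1$, then also $\|U_{\mathcal P}-\mathbb EU_{\mathcal P}\|_\infty\le CL^rK^{1/2}$ with probability at least $1-1/K$.*

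*Proof.* Let $\Gamma$ denote the quantity after the multiplication sign. Fix $x$ and an even integer $q$. Expand $\mathbb E|U_{\mathcal P}(x)|^q$ as a sum over indices $k_{l,B}$, where $l=1,\dots,q$ labels the copies of $\Phi_x$ or its conjugate.

Group the terms by the partition of the pairs $(l,B)$ into classes of equal index. There are at most $(qr)^{qr}$ such partitions. No class contains two pairs from the same copy. If some class is a single pair with a centered block, the expectation vanishes, so we may disregard those partitions.

For each remaining partition, join two classes when they contain pairs from the same copy. Every copy then belongs to one connected component. Choose a spanning tree in each component.

Take absolute values and fix the list labels, which costs a factor $C^q$. Apply (8) and keep one factor $\chi$ for each tree edge. This factor connects a record of one class to a record of the other. Different classes involve independent entities. Dropping the requirement that their indices be distinct, and giving each class an independent copy of its entity, can only increase the sum.

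Covering $\mathbb T$ by $\sigma$-cubes and using (11) gives
$$
\sup_{z,j}\ \sum_k\mathbb E\,\chi(y_{kj}-z)\le C\lambda .
$$
Sum out the leaves of each tree one at a time, and finally sum over the root. A component with $u$ classes contributes at most $K(C\lambda)^{u-1}$.

Suppose the component contains $m$ copies. If $s_0\ge1$, then every centered pair lies in a class of size at least two. Hence $m\ge2$ and $u\le m(s-s_0/2)$. Since $K/\lambda\ge1$,
$$
K\lambda^{u-1}\le(K/\lambda)^{m/2}\lambda^{m(s-s_0/2)}=\Gamma^m .
$$
If $s_0=0$, then $u\le ms$, and $K\lambda^{u-1}\le(K/\lambda)^m\lambda^{ms}=\Gamma^m$. Multiplying over components and summing over partitions gives
$$
\mathbb E|U_{\mathcal P}(x)|^q\le(Cq^r\Gamma)^q\qquad\text{for every }x .
$$

The function $U_{\mathcal P}^{q/2}$ is a trigonometric polynomial with at most $(1+q/\sigma)^{dr}$ terms. By Cauchy–Schwarz and Parseval's identity,
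$$
\|U_{\mathcal P}\|_\infty^q\le(1+q/\sigma)^{dr}\int|U_{\mathcal P}|^q .
$$
Take $q=2\lceil L\rceil$, so that $(1+q/\sigma)^{dr/q}\le C$ and $\exp(-q)\le1/K$. Markov's inequality gives the first claim. For the second, apply the same argument, with $s=s_0=1$, to the summands $\Phi_x(X_k)-\mathbb E\Phi_x(X_k)$. $\square$

### A.4 Proof of Theorem 1

**Equivalence of (ii) and (iii).** We show that two tables are related as in (ii) exactly when their basic invariants of order at most $r_*$ agree. Note that $r_*\ge2$. In each ratio in (5), every list occurs equally often in the numerator and the denominator. This gives one direction.

Conversely, suppose the invariants agree, and put $x_S=\log(m'_S/m_S)$. We need numbers $u_j$ with $x_S=\sum_{j\in S}u_j$ for $2\le|S|\le r_*$. This is trivial if $T=2$.

If $T\ge3$, solve $x_{ij}=u_i+u_j$ on the three pairs in $\{1,2,3\}$, and set $u_l=x_{1l}-u_1$ for $l\ge4$. For distinct $k,l\ge4$, the invariants of order two give
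$$
x_{2l}=x_{1l}+x_{23}-x_{13},\qquad x_{3l}=x_{1l}+x_{23}-x_{12},\qquad x_{kl}=x_{1k}+x_{2l}-x_{12}.
$$
Thus $x_{ij}=u_i+u_j$ for all pairs. The invariants of higher order then give $2x_S=2\sum_{j\in S}u_j$ for $3\le|S|\le r_*$.

**(i) implies (ii).** Let $\psi$ be estimable. If two admissible models with fixed tables are within $1/2$ in total variation for all large $n$, then $\psi$ takes the same value at both tables. We use this fact twice.

First, fix $\theta$ and $t\in(0,1]^T$. Thinning by $t$ is the composition of $\ell$ thinnings by $(t_j^{1/\ell})_j$. The intermediate tables lie in a compact set that does not depend on $\ell$. For large $\ell$ we have $t_j^{1/\ell}\ge\eta$, and the bound in Lemma 1(b) is at most $1/2$ at every step. Therefore $\psi(\theta)=\psi(\theta^t)$.

Second, suppose two tables have the same overlaps for $|S|\le r_*$. For $r_*<r\le T$ we have $\delta_r\ge1$. Divide the segment between the tables into pieces short enough that the bound in Lemma 1(a) is at most $1/2$ on each. It follows that $\psi$ agrees at the two tables.

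Now let $\theta,\theta',t$ be as in (ii). Thin $\theta$ by $(\min(1,t_j))_j$, and thin $\theta'$ by $(\min(1,1/t_j))_j$. The resulting tables have the same overlaps for $|S|\le r_*$. Hence $\psi(\theta)=\psi(\theta')$.

**Upper bounds for the basic invariants.** The size of list $j$ divided by $n$ estimates $m_j$ at rate $n^{-1/2}$. It remains to treat $2\le r\le r_*$.

We first reduce to a density with no high frequencies. Truncate the Fourier series of $\sqrt g$ to $|\nu|\le b/(2\sigma)$, normalize it in $L^2$, and square it. The result is a density $g_0$ whose Fourier coefficients vanish for $|\nu|>b/\sigma$. For large $n$ it satisfies $\|\sqrt g-\sqrt{g_0}\|_2\le C\sigma^\beta$. It also satisfies $\|g_0\|_\infty\le C$, because $\beta>d/2$.

Poisson processes with intensities $\Lambda$ and $\Lambda'$ have Hellinger affinity $\exp\{-\frac12\int(\sqrt\Lambda-\sqrt{\Lambda'})^2\}$. Replacing $g$ by $g_0$ therefore changes the law of the data by at most $C(n\sigma^{2\beta})^{1/2}$ in total variation. This tends to zero because $\beta>d/(2\gamma)$, so we may assume $g=g_0$.

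Let $K$ be the number of recorded entities. With probability tending to one, $|K-n\sum_S\theta_S|\le\sqrt n\log n$. Condition on such a value of $K$. The entities are then independent and identically distributed, and (11) holds with $Cn\sigma^d$ in place of $\lambda$.

The statistic $n\hat f_J$ has the form (12) with $\alpha_{ij}=\mathbf 1\{j=j_i\}$. If $\mathcal P$ has at least two blocks, then every block $B$ is centered. Indeed, integrating over the feature of the entity in position $B$ multiplies the term $\omega$ of $\kappa_r$ by $\int e(\omega_B\cdot\mu)g_0(\mu)\,d\mu$. This integral vanishes unless $|\omega_B|\le b/\sigma$, and in that case $w_r(\omega)=0$.

The one-block term has mean $Km_Jf_J/\sum_S\theta_S$. Applying Lemma 3 to this term, and to each other term with $s_0=s\le r$, we obtain
$$
\|\hat f_J-m_Jf_J\|_\infty\le C\delta_r(\log n)^r\le\tau_r
$$
with probability tending to one, uniformly in the parameters.

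For $2\le r\le r_*$ we have $\tau_2\le\tau_r\to0$. By Lemma 2, the numerator and denominator of each ratio in (6) are within $C\tau_r$ of those in (5) multiplied by a common factor, and this factor is at least $c$. So (6) estimates (5) with error at most $C\tau_r$.

**(iii) implies (i).** Let $I(\theta)$ be the vector of basic invariants of order at most $r_*$, and let $\hat I$ be its estimator. Choose $\hat\theta\in\mathcal C$ to minimize $|I(\hat\theta)-\hat I|$ to within $1/n$. Then $I(\hat\theta)-I(\theta)\to0$ in probability, uniformly.

Both $I$ and $\psi$ are continuous on the compact set $\mathcal C$, and $\psi$ is constant on the level sets of $I$. Hence $|\psi(\theta')-\psi(\theta)|\to0$ uniformly on $\mathcal C\times\mathcal C$ as $|I(\theta')-I(\theta)|\to0$. So $\psi(\hat\theta)$ is uniformly consistent.

**Lower bounds for the basic invariants.** A basic invariant of order $r$ has a nonzero derivative with respect to some $m_S$ with $|S|=r$. Starting at an interior point of $\mathcal C$, change this overlap alone by a small constant multiple of $\delta_r$. The invariant changes by at least $2c\delta_r$. By Lemma 1(a), the two laws are within $1/2$ in total variation. Under one of them, any estimator has error at least $c\delta_r$ with probability at least $1/4$. $\square$

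### A.5 Proof of Theorem 2 and Remark 1

Condition (11) holds because the errors are identically distributed and no $\sigma$-cube contains more than $\lambda$ features. Put $L=\log(K/\sigma)$. By Hoeffding's inequality, with probability at least $1-C/K$,
$$
\frac1{N_j}=\frac{1+\Delta_j}{Kp_j},\qquad |\Delta_j|\le\Delta=C(L/K)^{1/2},\qquad j=1,2,3 .
$$
For small $\tau_0$, the condition on $\tau$ ensures that $\lambda\le K/2$ and $\Delta^2\lambda\le1$, and that $N_1/K\in[p_0/2,1]$ on this event.

For a record $y$ on list $j$,
$$
K\alpha(y)=\frac{\zeta^j}{p_j}+\sum_{l=1}^3\Delta_l\,\frac{\zeta^l}{p_l}\,\mathbf 1\{j=l\}.
$$
Call the first term the main weight and the others corrections. Expand in each of the $r\in\{2,3\}$ positions, conjugating the second position when $r=2$. This expresses $\hat f_r$ as a bounded multiple of $K^{-1}$ times the real part of a linear combination of at most $4^r$ statistics of the form (12). These statistics have deterministic weights. A statistic with corrections in $v$ positions has a coefficient of size at most $\Delta^v$.

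A block consisting of one position with the main weight is centered. To see this, note that for any bounded function $G$,
$$
\sum_{j=1}^3\frac{\zeta^{\pm j}}{p_j}\,a_kp_j\,\mathbb E\,G(y_{kj})=0,
$$
since the three potential records of entity $k$ have the same distribution.

Each centered block contributes one to $2s-s_0$. Every other block contributes two, and it either has at least two positions or carries a correction. Therefore
$$
2s-s_0\le r+v .
$$
We apply Lemma 3 to each statistic and each partition. If $s_0\ge1$, then
$$
K^{-1}\Delta^v\|U_{\mathcal P}\|_\infty\le CL^3K^{-1/2}\lambda^{(r-1)/2}(\Delta^2\lambda)^{v/2}\le CL^3\lambda/\sqrt K .
$$
If $s_0=0$ and $v\ge1$, then
$$
K^{-1}\Delta^v\|U_{\mathcal P}\|_\infty\le CL^3\Delta\,\lambda^{(r-1)/2}(\Delta^2\lambda)^{(v-1)/2}\le CL^4\lambda/\sqrt K .
$$
If $s_0=v=0$, then $2s\le3$, so $\mathcal P$ has one block. This term is within $CL^3\sqrt K$ of its mean.

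To compute that mean, write $f_r$ for the common shape function of order $r$, and put $\bar a_r=K^{-1}\sum_ka_k^r$. Jensen's inequality and $a_k\le1/p_0$ give $\bar a_r\in[1,p_0^{-2}]$. For $r=2$ the mean is $-3K\bar a_2f_2$, because $\sum_{i\ne j}\zeta^{i-j}=-3$. For $r=3$ it is $6K\bar a_3f_3$, because each ordering of the three lists has weight $\zeta^6=1$.

Combining these bounds and taking $C_0$ large, with probability at least $1-C/K$ we have
$$
\big\|\hat f_r-(N_1/K)^{r-1}\bar a_rf_r\big\|_\infty\le CL^4\lambda/\sqrt K\le\tau,\qquad r=2,3 . \tag{13}
$$
By Lemma 2, the numbers $[f_2,f_2,f_2]$ and $\langle f_3,f_3\rangle$ have a common value $A\ge c$, and
$$
\hat K=N_1\,\frac{(N_1/K)^3\,\bar a_2^3\,A+O(\tau)}{(N_1/K)^4\,\bar a_3^2\,A+O(\tau)}
=K\,\frac{\bar a_2^3}{\bar a_3^2}\,\{1+O(\tau)\}
=K_*\{1+O(\tau)\}.
$$
This proves the theorem.

In the setting of Remark 1, condition (11) holds with $2\lambda$. The three potential records of an entity still have the same distribution, so the same blocks are centered. In the one-block mean, a tuple containing a replaced record contributes at most $C\sup_z\int\chi(y-z)\,G_k(dy)\le C\lambda/K$, by (8). Thus (13) holds with $\bar a_r=K^{-1}\sum_k(a_kt_k)^r\in[p_0^3,p_0^{-2}]$, and the rest of the proof is unchanged. $\square$

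### A.6 Proof of Theorem 3

Let $t=1-c'u_n$ for a small constant $c'>0$. We compare two random populations, both with independent uniform features.

- In the first, $K\sim\mathrm{Poisson}(n)$, every $p_j=1/2$, and $F=F^0$.
- In the second, $K\sim\mathrm{Poisson}(nt^2)$, every $p_j=1/(2t^2)$, and $F=tF^0+(1-t)\,\mathrm{Uniform}(\mathbb T)$.

For small $c'$, the capture probabilities and error distributions are admissible. To check the condition on the features, cover $\mathbb T$ by a grid of $O(\sigma^{-d})$ $\sigma$-cubes. Each contains a Poisson number of features with mean at most $2^dn^{1-\gamma}$. By a Chernoff bound, both populations satisfy the restrictions of the theorem with probability tending to one.

The first population has overlaps $m_S=2^{-|S|}$. The second has overlaps $t^2(2t^2)^{-|S|}$. After thinning every list by $t$, the latter become $1/2$ for $|S|=1$ and $t^{2-|S|}2^{-|S|}$ for $|S|\ge2$. So the thinned table agrees with the first table for $|S|\le2$, and differs from it by $O(c'u_n)$ for $|S|\ge3$.

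For $r\ge3$ we have $\delta_r\ge\delta_3=n^{1/2-\gamma}$. By the two parts of Lemma 1, the total variation distance between the laws of the data is at most
$$
C(c'u_n)^{1/2}+\mathbf 1\{T\ge3\}\,Cc'u_n/\delta_3\le1/2
$$
when $c'$ is small.

The means of $K$ in the two populations differ by at least $c'nu_n$. Its fluctuations are $O_P(\sqrt n)$, which is $o_P(nu_n)$ because $\gamma<1$.

Suppose an estimator $\check K$ had relative error below $c'u_n/8$ with probability greater than $4/5$ in every admissible model. Comparing $\check K$ with $n(1+t^2)/2$ would then distinguish the two populations with total error probability at most $2/5+o(1)$. The total variation bound forces this total to be at least $1/2$, which is a contradiction for large $n$. $\square$
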